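# A lower bound on the sample complexity of black-box boosting with few calls or truthful labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weak learner that uses $m$ examples and has advantage $\gamma$ on every distribution can be boosted to error $\epsilon$ with $\tilde O(m/(\epsilon\gamma^2))$ examples. Freund argued in 1992 that the factor $\gamma^{-2}$ is unavoidable. His argument does not cover boosters that reuse examples, and with unlimited computation $O(m/(\epsilon\gamma))$ examples are enough.

We prove that a black-box booster that calls the weak learner at most $q$ times on samples containing the test point needs
$$\Omega\left(\frac{m}{\epsilon\gamma^2\log^9(1/\gamma)}\cdot\frac{m}{m+q}\right)$$
examples, however many calls it makes during training. If the booster never mislabels a training example, the bound holds without the factor $m/(m+q)$, for every $q$. Both bounds hold for small $\gamma$, $\epsilon\le1/10$ and $m\ge\ln(1/\gamma)$, with the advantage measured in expectation. For $m\ge\gamma^{-2}$ they also hold for learners that attain their advantage with high probability. In this range of parameters, a sample-optimal black-box booster must therefore give the weak learner false labels, and must run it $\tilde\Omega(m/\gamma)$ times to make a prediction.

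## 1 INTRODUCTION

Kearns and Valiant [KV89] asked whether an algorithm that predicts slightly better than chance on every distribution can be made to predict well. Schapire [Sch90] showed that it can, by a method called boosting. Since then a basic question has been how much more data the strong learner needs than the weak one.

Suppose the weak learner uses $m$ examples and has error at most $1/2-\gamma$. Freund [Fre92] reached error $\epsilon$ with $\tilde O(m/(\epsilon\gamma^2))$ examples, where the tilde hides logarithmic factors. He also argued that the dependence on $\gamma$ is optimal, because about $\gamma^{-2}$ weak hypotheses are needed and each one consumes examples. The claim about the number of hypotheses became a theorem [Fre95]. The claim about the number of examples does not follow from it. A booster with $N$ examples can form $N^m$ different inputs for the weak learner, and nothing forces it to draw new examples for each call.

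In fact the claim is false for unrestricted learners. A weakly learnable class has VC dimension $O(m/\gamma)$, so $O(m/(\epsilon\gamma))$ examples suffice when computation is free. Blanc, Hayderi, Koch and Tan [BHKT24] noted this, together with a matching lower bound $\Omega(m/\gamma)$ for constant $\epsilon$. Their main lower bound is $\tilde\Omega(m/\gamma^2)$, for weak learners that are only required to work on *smooth* distributions. They asked whether distribution-independent boosting has a computational-statistical gap [BHKT24, Remark 2.1]. To our knowledge, no published lower bound for distribution-independent weak learners has order $m/\gamma^2$, even for boosters that output a majority vote.

We prove such a bound in the black-box model. A *test call* is a call to the weak learner whose input contains the point to be classified. A booster is *truthful* if it always passes training examples with their correct labels. Write $L=\lceil\ln(1/\gamma)\rceil$. We show that

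*If $\gamma$ is below an absolute constant, $\epsilon\le1/10$ and $m\ge L$, then a black-box booster for learners with expected advantage $\gamma$ needs*

- *at least $\dfrac{m}{\epsilon\gamma^2L^9}\cdot\dfrac{m}{m+q}$ examples if it makes at most $q$ test calls per prediction, and*
- *at least $\dfrac{m}{\epsilon\gamma^2L^9}$ examples if it is truthful, whatever the number of its calls.*

*If $m\ge\gamma^{-2}$, the same holds for learners that have advantage $\gamma$ with probability $0.99$.*

The case $q=0$ covers every method that trains weak hypotheses and then combines their predictions. Such a method may filter, reweight, resample or relabel its data, and may use any combining rule and any amount of computation. This case includes the model of [Fre92, Section 5]. Freund's claim about sample size is therefore correct in the model in which he made it, and his algorithm is optimal there up to logarithmic factors.

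The case $q>0$ gives a computational-statistical gap in the number of calls. Standard boosters make $\tilde O(\gamma^{-2})$ calls in all. To improve their sample size by any fixed power of $1/\gamma$, a booster needs more than $m$ calls *after seeing the test point*. This answers the question of [BHKT24] for black-box boosters that make at most $m$ test calls. It does not exclude a sample-optimal booster that makes a larger polynomial number of calls.

A separate line of work measures the weak learner by the VC dimension $d$ of its hypotheses. Larsen and Ritzert [LR22] found the optimal sample size $\Theta(d/(\epsilon\gamma^2))$ at constant reliability, and da Cunha, Larsen and Zou [CLZ26] refined this for individual hypothesis classes. The lower bound of [LR22] holds for unrestricted learners, so when expressed in terms of $m$ it cannot exceed $O(m/(\epsilon\gamma))$. There are also positive results that use special structure of the hypotheses [AGHM21] or of the concepts [PT26]. We assume no such structure.

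As in [Fre95], our target concept is random and is built into the weak learner. As in [BHKT24], the learner adds up votes cast by its examples and rounds the sum at random. The new ingredient is that the noise in the votes is *antisymmetric*. It cancels in the learner's average accuracy on every distribution, yet it cannot be averaged away by reusing examples.

## 2 A WEAK LEARNER THAT RESISTS THE REUSE OF EXAMPLES

We first explain the idea. Suppose an example $x'$ casts a vote on the label of $x$, and that the margin of this vote in favor of the correct label is $K(x,x')+\beta$. Here $K$ is a fixed antisymmetric matrix with entries of order one, and $\beta$ is small. If $x$ and $x'$ are drawn independently from any distribution $Q$, the expected margin is exactly $\beta$, because $Q^{\mathsf T}KQ=0$.

Now add $s$ votes and divide by $\sqrt s$. The result is typically of order one, and its expected margin is $\beta\sqrt s$. So $\beta\approx\gamma/\sqrt s$ suffices for weak learning. On the other hand, $n$ training examples supply only $n$ different votes on a new point, however often they are reused. Finding the sign of their bias requires $n\gtrsim\beta^{-2}\approx s/\gamma^2$.

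The difficulty is that the sum must be truncated before it can be used as a prediction, and on some distributions truncation destroys the cancellation. We handle this by first discarding the points whose sums are large. The remaining loss is paid for by memorizing the sample.

We now give the construction. Let
$$L=\lceil\ln(1/\gamma)\rceil,\qquad s=\lfloor m/L\rfloor,\qquad \alpha=\gamma L^3,\qquad \beta=\alpha/\sqrt s,\qquad \tau=L^2 .$$
We assume $m\ge L$, so $s\ge m/(2L)$. Throughout, $\gamma$ is smaller than a suitable absolute constant.

The domain is $X=X_1\cup\{x_0\}$, where $|X_1|=s\lceil\gamma^{-3}\rceil$. The concept $c$ has $c(x_0)=1$ and independent uniform values in $\{-1,1\}$ on $X_1$. Independently of $c$, let $G$ be an antisymmetric matrix indexed by $X_1$, with independent $N(0,1)$ entries above the diagonal. Both $c$ and $G$ are chosen once and are the same in all calls.

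For distinct $x,x'\in X_1$, the *vote* of the labeled point $(x',y)$ on $x$ is
$$V(x;x',y)=y\,G(x,x')+\beta\,c(x)\,\psi\big(y\,c(x')\big). \tag{1}$$
We put $V(x;x,y)=0$. There are two versions of the learner:

- Version A uses $\psi(t)=t$.
- Version B uses $\psi(t)=2-t$.

Both have $\psi(1)=1$, so they behave identically on correctly labeled data.

The subroutine `Score` receives a list of labeled points. Its *voters* are the points of $X_1$ that occur exactly once in the list. It returns the function
$$f(x)=\frac1{\sqrt s}\sum_{\text{voters }(x',y)}V(x;x',y)+\xi(x),\qquad x\in X_1, \tag{2}$$
where the $\xi(x)$ are fresh independent $N(0,1)$ variables.

The weak learner, `SkewLearn`, receives $m$ labeled points and does the following.

1. It draws independent Poisson variables $n_1,n_2$ of mean $s$. If $n_1+n_2>m$, it returns the constant hypothesis $1$. Otherwise it lets $S_1$ be the first $n_1$ examples and $S_2$ the next $n_2$.
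2. It computes $f_1=$ `Score`$(S_1)$ and sets $Z=\{x\in X_1:|f_1(x)|\le\tau\}$.
3. It computes $f_2$ by applying `Score` to those examples of $S_2$ that lie in $Z$.
4. It defines $F:X\to[-1,1]$. First, $F(x_0)=1$. If $x\in X_1$ occurs in $S_2$, then $F(x)$ is its first label there. For the remaining $x\in Z$, $F(x)$ is $f_2(x)/(4\tau)$ truncated to $[-1,1]$. Elsewhere $F(x)=0$.
5. It returns a hypothesis $h:X\to\{-1,1\}$ whose values are drawn independently with means $F(x)$.

## 3 SAMPLE COMPLEXITY OF BOOSTING

An *$(m,\gamma)$-weak learner* for a concept $c$ is a randomized map from sequences of $m$ labeled points to hypotheses. For every distribution $Q$, if the input is drawn independently from $Q$ and labeled by $c$, the expected error of the output under $Q$ must be at most $1/2-\gamma$. The learner is *reliable* if, in addition, this error is at most $1/2-\gamma$ with probability at least $0.99$. The learner has no memory: different calls use independent random bits.

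A *booster* knows $m,\gamma,\epsilon$ and receives $N$ examples drawn from a distribution $P$ and labeled by $c$. It works in two phases.

- In the training phase it may call the weak learner on any sequence of $m$ of its points, with any labels. It is given the values of each resulting hypothesis on all its points.
- It then receives a test point $x^*$ drawn from $P$, together with the values at $x^*$ of all the earlier hypotheses. It may make further calls, which may now include $x^*$, and finally predicts $c(x^*)$.

The total number of calls is finite but otherwise unrestricted, and all other computation is free. A truthful booster may give $x^*$ either label. The model of [Fre92, Section 5] is contained in the truthful case with no test calls.

The *error* of a trained booster is the probability of a wrong prediction, given the outcome of the training phase. The booster *succeeds* if, for every finite domain, concept, distribution and $(m,\gamma)$-weak learner, its error is at most $\epsilon$ with probability at least $3/4$.

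**Theorem 1** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$, $\epsilon\le1/10$, $L=\lceil\ln(1/\gamma)\rceil$ and $m\ge L$, and suppose a booster succeeds with $N$ examples.*

*(a) If it never makes more than $q$ test calls, then*
$$N\ \ge\ \frac{m}{\epsilon\gamma^2L^9}\cdot\frac{m}{m+q}.$$

*(b) If it is truthful, then*
$$N\ \ge\ \frac{m}{\epsilon\gamma^2L^9}.$$

*If $m\ge\gamma^{-2}$, both conclusions hold even if the booster is required to succeed only with reliable weak learners.*

The logarithmic loss depends on $\gamma$ alone, so $m$ and $1/\epsilon$ may be arbitrarily large. Solving (a) for $q$ gives the price of saving examples.

**Corollary 2** *Under the assumptions of Theorem 1, a booster that succeeds with $N\le m/(\epsilon\gamma^{2-a})$ examples makes, in the worst case, at least $m(\gamma^{-a}L^{-9}-1)$ test calls for one prediction.*

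In particular, for fixed $a>0$ and small enough $\gamma$, the number of calls of such a booster cannot be bounded by a function of $\gamma$ and $\epsilon$ times a power of $\log m$.

## 4 PROOF OF THE WEAK LEARNING GUARANTEE

A quantity is *negligible* if it is $O(\gamma^k)$ for every fixed $k$, uniformly in all other parameters. Norms without a subscript are Euclidean. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

Put $\lambda=8\sqrt L$. We call $G$ *good* if
$$|u^{\mathsf T}Gv|\le\lambda\sqrt s\,\|u\|\,\|v\|\qquad\text{for all $s$-sparse }u,v .$$

**Lemma 3** *The matrix $G$ is good with probability at least $0.99$.*

**Proof:** We use the standard net argument; see [Ver18, Chapter 4]. For unit vectors $u,v$, the variable $u^{\mathsf T}Gv$ is a centered Gaussian of variance $1-\langle u,v\rangle^2\le1$.

There are at most $(e|X_1|/s)^s\le e^{(3L+2)s}$ supports of size $s$. On each one take a $1/4$-net of the unit sphere with at most $9^s$ points. For each pair of supports, the maximum of $|u^{\mathsf T}Gv|$ is at most twice its maximum over the two nets. The probability that $G$ is not good is therefore at most
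$$e^{(6L+9)s}\cdot2e^{-\lambda^2s/8}=2e^{-(2L-9)s}.\qquad ∎$$

Fix a good $G$ and any $c$ with $c(x_0)=1$. Let $K(x,x')=c(x)G(x,x')c(x')$. This matrix is also antisymmetric and good.

Call $w\in[0,1]^{X_1}$ *light* if $\|w\|_1\le s$. A light vector is a convex combination of indicators of sets of size at most $s$. Hence, for light $w,w'$, any $s$-sparse $v$ and any $x\in X_1$,
$$\sum_{x'}w(x')\,(Kv)(x')^2\le\lambda^2s\,\|v\|^2, \tag{3}$$
$$\sum_{x'}w(x')\,(Kw')(x')^2\le\lambda^2s^2, \tag{4}$$
$$\sum_{x'}w(x')\,K(x,x')^2\le\lambda^2s . \tag{5}$$
Indeed, (3) is the definition of goodness when $w$ is an indicator, and it is linear in $w$. Inequality (4) follows from (3) by convexity in $w'$. Inequality (5) is (3) for a coordinate vector $v$.

**Lemma 4** *If $G$ is good, both versions of `SkewLearn` are $(m,\gamma)$-weak learners for $c$. If also $m\ge\gamma^{-2}$, they are reliable.*

**Proof:** Fix $Q$. Error at most $1/2-\gamma$ is the same as correlation $\sum_xQ(x)c(x)h(x)\ge2\gamma$.

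The probability that $n_1+n_2>m$ is at most $(2es/m)^m\le(2e/L)^L$, which is negligible. We may therefore analyze the learner as if it had an unlimited supply of examples. The numbers of occurrences of the different points in $S_1$ and $S_2$ are then independent Poisson variables with means $sQ(x)$.

*Notation.* For $x\in X_1$, the probability that $x$ occurs exactly once in a given one of the two lists is
$$p(x)=sQ(x)e^{-sQ(x)}.$$
The vector $p$ is light. Let $U_x$ be the indicator that $x$ does not occur in $S_2$. Then
$$\mathbb E[Q(x)U_x]=p(x)/s. \tag{6}$$
Thus voters and unseen points have proportional weights, which is what allows antisymmetry to be used.

Let $\hat\rho=1-\sum_{x\in X_1}Q(x)U_x$ be the total probability of $x_0$ and the points of $S_2$. The function $F$ equals $c$ on these points. The mean of $\hat\rho$ is $\rho=1-\|p\|_1/s$. Since $te^{-t}\le\min(t,1-e^{-t})$ for $t\ge0$,
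$$\|p\|^2\le\sum_{x\in X_1}sQ(x)\big(1-e^{-sQ(x)}\big)\le s\rho. \tag{7}$$

Put $\Delta=X_1\setminus Z$, $p_1=p$ and $p_2=p\mathbf 1_Z$. Let $I_j(x')$ indicate that $x'$ is a voter in the computation of $f_j$. Then $I_j(x')$ has mean $p_j(x')$, where for $j=2$ we condition on the first call to `Score`. By (1) and (2), the margin $g_j=cf_j$ is
$$g_j(x)=\frac1{\sqrt s}\sum_{x'\ne x}I_j(x')\big(K(x,x')+\beta\big)+c(x)\xi_j(x).$$

Define the deviation $d_j=g_j-Kp_j/\sqrt s$. The mean of $d_j(x)$ lies in $[0,\alpha]$. By (5), the independent terms of the sum are bounded by $\lambda+1$, and their total variance is at most $(\lambda+1)^2$. Bernstein's inequality and the Gaussian tail bound give
$$\Pr\big(|d_j(x)|>t\big)\le e^{-t/(4\lambda)}\qquad\text{for }t\ge\tau/2. \tag{8}$$
As $\tau/\lambda=L^{3/2}/8$, both this probability and $\mathbb E(|d_j(x)|-\tau)_+$ are negligible.

*Few points are discarded.* A point of $\Delta$ satisfies $|(Kp)(x)|/\sqrt s>\tau/2$ or $|d_1(x)|>\tau/2$.

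By (4), any set of at most $s$ points of the first kind has size at most $4\lambda^2s/\tau^2<s/8$. So there are fewer than $s/8$ such points in all. By (8), Markov's inequality and $|X_1|\le2s\gamma^{-3}$, there are at most $s/8$ points of the second kind, except with negligible probability.

Hence the event $\mathcal E=\{|\Delta|\le s/4\}$ fails with negligible probability. This event is determined by the first call to `Score`.

*The main term.* Define
$$\Gamma=\sum_{x\in Z}Q(x)U_x\,g_2(x),\qquad R=\sum_{x\in Z}Q(x)U_x\big(|g_2(x)|-4\tau\big)_+,\qquad B=\hat\rho+\frac{\Gamma}{4\tau}.$$
From the definition of $F$,
$$\sum_xQ(x)c(x)F(x)\ \ge\ B-\frac R{4\tau}. \tag{9}$$

Condition on an outcome of the first call that belongs to $\mathcal E$. A point does not vote on itself, so $U_x$ and $g_2(x)$ are independent. By (6),
$$\mathbb E\,\Gamma=\frac{p_2^{\mathsf T}Kp_2}{s^{3/2}}+\frac{\alpha}{s^2}\big(\|p_2\|_1^2-\|p_2\|^2\big).$$
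The first term is zero. Also $\|p_2\|_1/s\ge3/4-\rho$, and $\|p_2\|^2/s^2\le\rho$ by (7). Therefore, conditionally,
$$\mathbb E\,B\ \ge\ \frac{3\rho}4+\frac{\alpha}{4\tau}\Big(\frac34-\rho\Big)_+^2\ \ge\ \frac\rho4+\frac{\gamma L}{16}. \tag{10}$$
The last step follows by considering $\rho\ge1/4$ and $\rho<1/4$ separately, and using $\alpha/\tau=\gamma L$.

*The cost of truncation.* Let $b=K(p\mathbf 1_\Delta)/\sqrt s$, so that $g_2=g_1-d_1-b+d_2$. On $Z$ we have $|g_1|\le\tau$, and hence
$$(|g_2|-4\tau)_+\le(|d_1|-\tau)_++(|d_2|-\tau)_++b^2/\tau .$$
The first two terms have negligible expectation.

On $\mathcal E$ the vector $p\mathbf 1_\Delta$ is $s$-sparse. By (6), (3) and (7), the expected contribution of the third term to $R$ is at most
$$\frac1{s\tau}\sum_xp(x)b(x)^2\le\frac{\lambda^2\|p\|^2}{s\tau}\le\frac{\lambda^2}{\tau}\,\rho\le\rho .$$
Thus
$$\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\rho+\gamma^2. \tag{11}$$

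Outside $\mathcal E$ the correlation is at least $-1$. Combining (9), (10) and (11), the expected correlation of $F$, and hence of $h$, is at least $\gamma L/16-\gamma\ge2\gamma$. This proves the first assertion.

*Reliability.* Condition again on an outcome of the first call in $\mathcal E$. The vector $w(x)=(sQ(x))^2e^{-sQ(x)}$ is light, and
$$\mathbb E\big[(Q(x)U_x)^2\big]=w(x)/s^2 .$$
These second moments sum to at most $1/s$. Each of the following therefore has variance at most $1/s$: the variable $\hat\rho$, the contribution of $\xi_2$ to $\Gamma$, and the change in correlation caused by rounding $F$ to $h$.

The rest of $\Gamma$ is
$$\frac1{\sqrt s}\sum_{x,x'\in Z,\ x\ne x'}Q(x)U_x\cdot I_2(x')\cdot\big(K(x,x')+\beta\big).$$
Write each of $Q(x)U_x$ and $I_2(x')$ as its mean plus a centered variable. This splits the sum into a constant and three centered sums.

- If only the first factor is centered, the variance is at most $s^{-2}\sum_xw(x)\big(|(Kp_2)(x)|/\sqrt s+\alpha\big)^2$. By (4) this is at most $(\lambda+1)^2/s$.
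- If only the second factor is centered, antisymmetry gives the same bound, with $p_2$ in place of $w$.
- If both are centered, the term $(x,x')$ is uncorrelated with every other term except $(x',x)$. The variance is at most $2s^{-3}\sum_{x,x'}w(x)p(x')(K(x,x')+\beta)^2$. By (5) this is at most $2(\lambda+1)^2/s$.

Since $\lambda\le\tau$, the variance of $B$ is $O(1/s)$. If $m\ge\gamma^{-2}$, this is $O(\gamma^2L)$. By Chebyshev's inequality, the deviation of $B$ from its conditional mean and the effect of rounding are each at most $\gamma L/64$, except with probability $O(1/L)$.

By (11) and Markov's inequality, the probability that $\mathcal E$ holds and $R>\tau\rho+\gamma$ is at most $1/\tau+\gamma$. So by (9) and (10), with probability $1-O(1/L)$ the correlation of $h$ is at least $\gamma L/32-\gamma\ge2\gamma$. ∎

## 5 PROOF OF THE LOWER BOUND

We now let $c$ and $G$ be random, and we do not condition on $G$ being good. We may assume that the booster obeys its restrictions and halts against any oracle, by stopping it when it would violate them.

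Fix the points of the training sample. Let $T$ be the set of those that lie in $X_1$, and let $n=|T|$. Fix a test point $x^*\in X_1\setminus T$ and write $c^*=c(x^*)$.

**Lemma 5** *The booster predicts $c^*$ incorrectly with probability at least $\frac12\big(1-\sqrt{D/2}\big)$, where*

- *$D=2\alpha^2n/s+16\alpha^2qn/s^2$ for Version A and a booster with at most $q$ test calls, and*
- *$D=2\alpha^2n/s$ for Version B and a truthful booster.*

**Proof:** Condition on $c$ restricted to $T$, on $G$ restricted to $T\times T$, and on all the random choices of the booster and the learner other than the variables $\xi$. The sign $c^*$ remains uniform.

We give the booster extra information, which can only help it. At the start it receives the vector
$$a(x')=G(x^*,x')+\beta c^*c(x'),\qquad x'\in T.$$
At every call it receives $f_1$ and $f_2$ on $T\cup\{x^*\}$. These values determine the voters of the second call to `Score`, and they determine the hypothesis on every point that the booster can see.

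Given $c^*$, the vector $a$ is Gaussian with identity covariance and mean $\beta c^*c|_T$. The Kullback–Leibler divergence between its two possible laws is $2\beta^2n=2\alpha^2n/s$. Votes between points of $T$ are fixed by the conditioning, so we need only examine the votes that involve $x^*$.

In Version B, a truthful booster causes only the following such votes to be used, for $x'\in T$ and $y=\pm1$:
$$V\big(x^*;x',c(x')\big)=c(x')G(x^*,x')+\beta c^*=c(x')\,a(x'),$$
$$V(x';x^*,y)=-yG(x^*,x')+\beta c(x')(2-yc^*)=-y\,a(x')+2\beta c(x').$$
Given $a$, neither depends on $c^*$. The calls therefore add nothing to the divergence, however many are made.

In Version A, for all labels $y$,
$$V(x^*;x',y)=y\,a(x'),\qquad V(x';x^*,y)=-y\,a(x')+2\beta y\,c^*c(x').$$
Given $a$ and the past, the output of `Score` depends on $c^*$ only if $x^*$ is a voter. In that case the output is Gaussian with identity covariance, and changing $c^*$ moves its mean by $4\beta/\sqrt s=4\alpha/s$ in each of $n$ coordinates. This contributes $8\alpha^2n/s^2$ to the divergence. It can happen at most twice in each test call, and never in any other call.

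By the chain rule, in both versions the divergence between the two laws of everything the booster sees is at most $D$. By Pinsker's inequality their total variation distance is at most $\sqrt{D/2}$, which gives the claim. ∎

**Proof of Theorem 1:** Let $P$ give probability $1-10\epsilon$ to $x_0$ and spread the rest uniformly over $X_1$. Use Version A for part (a) and Version B for part (b). In part (b), read $q$ as $0$ in the formulas below. Suppose that
$$N<\frac{m^2}{\epsilon\gamma^2L^9(m+q)}.$$

Since $s\ge m/(2L)$ and $\alpha=\gamma L^3$, the quantity in Lemma 5 satisfies
$$D\le64\,\gamma^2L^8\,\frac{n(m+q)}{m^2}.$$
We have $\mathbb E\,n\le10\epsilon N$, so $\mathbb E\,D\le640/L$. Given $x^*\in X_1$, the probability that $x^*\in T$ is $\mathbb E\,n/|X_1|\le\gamma$. Lemma 5 and Jensen's inequality give
$$\Pr(\text{wrong prediction}\mid x^*\in X_1)\ \ge\ \tfrac12\big(1-\sqrt{320/L}\big)-\gamma\ \ge\ 0.45. \tag{12}$$

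On the other hand, whenever $G$ is good, Lemma 4 shows that the guarantee of the booster applies. With probability at least $3/4$ its error is then at most $\epsilon$, in which case its error conditioned on $X_1$ is at most $1/10$. By Lemma 3,
$$\Pr(\text{wrong prediction}\mid x^*\in X_1)\le0.1+0.25+0.01=0.36.$$
This contradicts (12). When $m\ge\gamma^{-2}$ the learner is reliable for every good $G$, which gives the last assertion. ∎

## 6 THE BOUND IS ALMOST OPTIMAL FOR FEW TEST CALLS

For comparison we record two upper bounds in our model. Both are adaptations of known arguments.

**Proposition 6** *Let $\gamma,\epsilon\le1/10$.*

*(a) There is a truthful booster with no test calls that succeeds with $O\big(\frac m{\epsilon\gamma^2}\log^2\frac m{\epsilon\gamma}\big)$ examples.*

*(b) There is a booster that succeeds with $O\big(\frac m{\epsilon\gamma}\big)$ examples.*

**Proof:** For (a), run AdaBoost [FS97] with the fixed step $\gamma$. In round $t$, give the training example $(x,y)$ the weight $\exp(-\gamma y\sum_{i<t}h_i(x))$. Call the weak learner on $m$ examples drawn according to these weights.

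Each round multiplies the expected total weight by at most $\cosh\gamma-2\gamma\sinh\gamma\le1-\gamma^2$. After $k=\lceil\gamma^{-2}\ln(8N)\rceil$ rounds, the majority vote is consistent with the sample with probability at least $7/8$.

Once the random bits of the weak learner are fixed, this vote is determined by a sequence of $km$ training examples. By the compression argument of [LW86], the probability that some such vote is consistent and has error above $\epsilon$ is at most $N^{km}(1-\epsilon)^{N-km}$. For the stated $N$ this is at most $1/8$.

For (b), we combine the VC dimension bound of [BHKT24, Fact 2.1] with the one-inclusion rule, used as in [AHHM21]. Let $k=\lceil2m/\gamma\rceil$, and let $W$ be the set consisting of the training points and the test point.

For every $k$-element set $A\subseteq W$ and every labeling $y$ of $A$, let $\Phi(A,y)$ be the expected correlation of the weak learner under the uniform distribution on $A$ labeled by $y$. Then $\Phi(A,c)\ge2\gamma$. The average of $\Phi(A,y)$ over all $y$ is at most $m/k\le\gamma/2$, because a random label cannot be predicted unless it has been seen.

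Estimate all these numbers to within $\gamma/4$ by repeated calls, with total failure probability at most $1/N$. Keep those labelings of $W$ for which every $A$ has estimate at least $\gamma$. If the estimates are accurate, the family that is kept contains $c$ and has VC dimension below $k$.

By [HLW94], any such family has a rule for predicting each label from the others that errs on at most $k$ points for each member. The family and the rule do not depend on which point is the test point. If the test point is also a training point, we copy its label. By symmetry the expected error is at most $(k+1)/N$, and Markov's inequality completes the proof. ∎

Under the assumptions of Theorem 1, the sample complexity is therefore $\tilde\Theta(m/(\epsilon\gamma^2))$ both for truthful boosters and for boosters with at most $m$ test calls. For unrestricted boosters it is $O(m/(\epsilon\gamma))$. The booster of Proposition 6(b) mislabels its training examples and makes many test calls. Theorem 1 shows that it cannot do without either.

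## 7 MULTI-VALUED LABELS AND ARTIFICIAL EXAMPLES

Freund [Fre92, Section 6] extended his algorithm to arbitrary label sets, for weak learners with accuracy at least $1/2+\gamma$. Theorem 1 holds in that setting for every set of two or more labels. Use two of the labels as $\pm1$, and let `SkewLearn` read any other label as $+1$. The proofs are unchanged.

We have assumed that the booster uses only its training points and the test point. Suppose instead that it may name arbitrary points, both in calls and when evaluating hypotheses, and that the number it names is bounded by a function of $m,\gamma,\epsilon$. Place $X_1$ at random inside a much larger domain, and let the concept and the learner treat all the added points as they treat $x_0$. As the domain grows, the probability that the booster names a point of $X_1$ it was not given tends to zero. The argument of Section 5 then applies, with room to spare between $0.36$ and $0.45$.

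Unlabeled draws from $P$ are not free in our model. They count as training examples.

## 8 SUMMARY AND OPEN PROBLEMS

Reusing examples does not reduce the factor $\gamma^{-2}$ in the sample size of boosting by more than logarithmic factors, as long as the weak learner is a black box that is run only during training. Getting below this factor requires false labels, and it requires retraining on the test point a number of times that grows at least linearly with $m$.

Theorem 1(a) is tight up to logarithmic factors for $q\le m$. We have not proved a matching upper bound for larger $q$. The theorem allows the sample size to fall in proportion to $1/q$ until it reaches $m/(\epsilon\gamma)$ at about $m/\gamma$ test calls. It would be interesting to know whether this tradeoff can be attained.

The proof of Theorem 1(b) stops working at the first mislabeled training example, since in Version B
$$V(x^*;x',1)+V(x^*;x',-1)=4\beta c(x^*).$$
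We do not know whether one false label per call is enough to beat the factor $\gamma^{-2}$ for every weak learner.

Finally, our weak learner is artificial. It would be useful to identify conditions, satisfied by the learners used in practice, under which an ordinary ensemble needs only about $m/(\epsilon\gamma)$ examples.

## References

[AGHM21] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *ACM Symposium on Theory of Computing*, 2021.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *IEEE Symposium on Foundations of Computer Science*, 2021.

[BHKT24] G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *IEEE Symposium on Foundations of Computer Science*, 2024. arXiv:2409.11597.

[CLZ26] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

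[Fre92] Y. Freund. An improved boosting algorithm and its implications on learning complexity. In *Workshop on Computational Learning Theory*, 1992.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[KV89] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. In *ACM Symposium on Theory of Computing*, 1989.

[LR22] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. In *Advances in Neural Information Processing Systems*, 2022.

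[LW86] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[PT26] A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

[Sch90] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
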